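# Exact error bounds for dynamic seasonality and trend under heteroscedastic and dependent errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cheng and Wu modelled dynamic seasonality by oscillations whose amplitudes and frequencies vary at a slow rate $\epsilon$. They showed that synchrosqueezing recovers these oscillations from data with trend and noise of level $\sigma_0$ with error $O(\sigma_0+\epsilon)$. For short-range dependent errors with all moments, we determine the smallest error attainable in this model, including the leading constant. Our estimators of the instantaneous frequencies, phases, components and amplitudes obey explicit bounds uniformly in time. They need no knowledge of the number of components, the frequency curves or the error spectrum. Under Gaussian errors, no estimator improves these bounds by a fixed factor. The amplitude shows an additional phenomenon: its optimal rate changes at $\sigma_0=\epsilon^{-5/22}$. We find the exact constant below this level and the exact order above it. We also find the minimax mean squared error for the trend. All results hold in continuous and in discrete time.

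**Keywords:** Amplitude modulation; Fuller's problem; Instantaneous frequency; Minimax constant; Synchrosqueezing transform; Time-frequency analysis.

## 1. Introduction

The rhythms in medical and epidemiological records are seldom steady. Breathing speeds up and slows down during sleep, and the winter peak of an infection weakens after a vaccination campaign. To decide whether such a change is real, one must know how accurately the frequency and strength of a rhythm can be measured against a moving baseline and correlated noise.

Chen, Cheng and Wu (2014), hereafter CCW, proposed a nonparametric model for such data and analysed the synchrosqueezing transform (SST) of Daubechies, Lu and Wu (2011) within it. Their main results, Theorems 3.1 and 3.2, concern a fixed wavelet and a single time point. With probability $1-\alpha$, they bound the errors in the instantaneous frequency and in the reconstructed component by a quantity of order
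$$\alpha^{-1/2}\sigma_0+\epsilon .$$
Here $\sigma_0$ is the noise level and $\epsilon$ is the rate of modulation.

We replace these bounds by ones that cannot be improved. Let $A$ and $\phi'$ be the amplitude and frequency of a component at time $t$. Let $v$ be the local spectral density of the noise at that time and frequency. Our error bounds are, up to a factor arbitrarily close to one,
$$
\begin{array}{ll}
1.132\ldots\times(\epsilon\phi')^{3/5}\{\ell v/(\pi A)^2\}^{1/5}&\text{for the frequency,}\\
0.844\ldots\times(\epsilon\phi')^{1/5}\{\ell v/(\pi A)^2\}^{2/5}&\text{for the phase,}\\
(6\,\ell_A\,\epsilon\phi' v)^{1/3}+O\{\epsilon^{6/13}(\sigma_0^4\ell_A)^{4/13}\}&\text{for the amplitude.}
\end{array}
$$
The factors $\ell$ and $\ell_A$ are logarithmic in $1/\alpha$ and in the length of the time interval. We prove that the three explicit constants are optimal, and that the second term for the amplitude has the optimal order.

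The noise level may lie anywhere between $\epsilon$ and $\epsilon^{-1/4}$, up to arbitrarily small powers of $\epsilon$, so the noise may be much stronger than the signal. In exchange, we assume more than CCW about the moments and dependence of the errors. Some additional assumption is necessary, as explained in Section 3.3.

Section 2 reviews earlier work and states the model. Section 3 gives the estimators and the theorems, and Section 4 lists open problems. The proofs are in the Supplementary, which follows the references.

## 2. Model

We address three questions.

- **Q1:** What is the smallest possible error, and how does it depend on the heteroscedasticity and dependence of the noise?
- **Q2:** Can it be attained at all times simultaneously, when the number of components and their frequencies are unknown?
- **Q3:** Does ignorance of the phase make the amplitude harder to estimate?

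### 2.1. Some related approaches

#### 2.1.1. Synchrosqueezing and ridges

The robustness of SST was also studied by Thakur et al. (2013) and Yang (2018), and its distribution under Gaussian noise by Sourisseau, Wu and Zhou (2022). Liu, Sheu and Wu (2025) bound the probability that a scalogram ridge is displaced by correlated Gaussian noise.

The closest successor to CCW's theorems is Wu and Zhou (2025). They prove a reconstruction bound that is uniform in time, under a general nonstationary noise model and a growing sampling rate. Their analysis takes an accurate ridge and the number of components as given.

#### 2.1.2. Minimax theory

For one complex oscillation of constant amplitude in white noise, Katkovnik (1997) and Nazin and Katkovnik (1998) found the order of the minimax mean squared error of the frequency. The exponent in our frequency bound is therefore the expected one.

In ordinary regression, exact constants for uniform loss are due to Korostelev (1993) and Donoho (1994), and for pointwise loss at high confidence to Korostelev (1996). We use their method of extremal kernels. For bounded second derivatives, the extremal function is the chattering trajectory of Fuller (1960); see Gabushin (1968), Leonov (1997) and Zhao (1997).

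The change of rate that we find for the amplitude resembles the one for quadratic functionals in Bickel and Ritov (1988). Its lower bound uses random signs in the manner of Ingster and Suslina (2003).

#### 2.1.3. Limitations

The results of Section 2.1.1 analyse particular procedures and do not identify the best attainable error. The exact constants of Section 2.1.2 concern a function that enters the data linearly. Here the phase enters nonlinearly, and the relevant noise level depends on the unknown frequency. To our knowledge, neither the exact constants for this model nor the second amplitude rate has been obtained before.

### 2.2. The seasonality and trend model

Fix $0<c_1<c_2$ and $0<d<1$. The class $\mathcal A=\mathcal A^{c_1,c_2}_{\epsilon,d}$ of CCW consists of the functions
$$f(t)=\sum_{k=1}^K A_k(t)\cos(2\pi\phi_k(t)),\qquad A_k\in C^1,\quad\phi_k\in C^2,$$
where $A_k$ and $\phi_k'$ take values in compact subsets of $(c_1,c_2)$ and
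$$|A_k'|\le\epsilon\phi_k',\qquad|\phi_k''|\le\epsilon\phi_k',\qquad\phi_k'-\phi_{k-1}'\ge d(\phi_k'+\phi_{k-1}').$$
We allow $K=0$ and write $F_k=A_ke^{2\pi i\phi_k}$. Our upper bounds hold for every such representation of $f$.

The data are $Y=f+T+\sigma\Phi$. The trend $T$ is essentially confined to frequencies below some $c_0\in(0,c_1)$. The process $\Phi$ is stationary, and $\sigma(t)$ is of the order of a number $\sigma_0$.

In continuous time, let $\mu$ be Lebesgue measure and $\Omega=\mathbb R$. In discrete time with sampling interval $\tau$, let $\mu=\tau\sum_n\delta_{n\tau}$, $\Omega=[-1/(2\tau),1/(2\tau)]$ and $\Phi(g)=\tau\sum_n\Phi_ng(n\tau)$. In both cases we observe
$$Y(g)=\int(f+T)g\,d\mu+\Phi(\sigma g)$$
for test functions $g$. In discrete time we assume $2\tau c_2<1$, because the frequencies $\xi$ and $1/\tau-\xi$ produce the same samples.

## 3. Method and Theory

### 3.1. Notation and background material

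Write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\|\cdot\|_{L^p}$ for norms of random variables. Put
$$\widehat g(\xi)=\int g(x)e^{-2\pi i\xi x}dx,\qquad\widehat g_\mu(\xi)=\int g(x)e^{-2\pi i\xi x}d\mu(x).$$

We seek bounds on an interval $[0,L]$ with confidence $1-\alpha$. The case $L=0$ gives pointwise bounds. Define
$$h=(\sigma_0/\epsilon)^{2/5},\qquad H=\max\{(\sigma_0/\epsilon)^{2/3},\ \sigma_0^{16/13}\epsilon^{-7/13}\},$$
$$\ell=\log\frac{1+L/h}{\alpha},\qquad\ell_A=\log\frac{1+L/H}{\alpha},\qquad r_*=\epsilon^{6/13}(\sigma_0^4\ell_A)^{4/13}.$$

The bias of a compactly supported window $g$ is measured by
$$\beta(g)=\sup\Big\{\Big|\int gR\Big|:\ R(0)=R'(0)=0,\ |R''|\le1\Big\}.$$
The next lemma records the classical solution of Fuller's problem in the form we need. For completeness, it is proved in Section S.1.

**Lemma 3.1.** *Let $I_0=(\sqrt{33}-1)\sqrt{15+\sqrt{33}}/80$. There are an even function $u_0$ and an odd function $u_1$, with compact supports in $(-3,3)$ and 1-Lipschitz derivatives, such that*
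$$u_0(0)=\tfrac12,\qquad u_1'(0)=1,\qquad\|u_0\|^2=I_0,\qquad\|u_1\|^2=I_0+\tfrac4{15}.$$
*For $\nu=0,1$, the window $g_\nu^*=u_\nu/\int y^\nu u_\nu(y)dy$ satisfies*
$$\beta(g_\nu^*)+\|g_\nu^*\|\|u_\nu\|\le u_\nu^{(\nu)}(0).$$

Fix $\delta\in(0,1)$ and put $\delta'=\delta/10$. Mollifying $g_\nu^*$ gives smooth windows $g_0$ and $g_1$ of the same parities, supported in $[-3,3]$, with
$$\int y^\nu g_\nu(y)dy=1,\qquad\beta(g_\nu)+\|g_\nu\|\|u_\nu\|\le(1+\delta')u_\nu^{(\nu)}(0).\tag{1}$$

We need three more smooth real functions. The windows $g_2$ and $g_3$ are even, have disjoint compact supports in $[-3,3]$, and each has integral one and second moment zero. The weight $w\ge0$ has compact support in $(-\frac12,\frac12)$, with $\int w=1$ and $\|w\|^2\le1+\delta'$.

### 3.2. The estimation approach

Let $\rho$ be real and even, with $\widehat\rho$ smooth and compactly supported in the interior of $\Omega\setminus[-c_0,c_0]$. Require $\widehat\rho=1$ near $\pm[c_1,c_2]$. Define the filtered record and its windowed transform by
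$$X(t)=Y(\rho(\cdot-t)),\qquad V_{g,a}(t,\xi)=2\int X(t+ay)g(y)e^{-2\pi i\xi ay}dy .$$

**Pilot estimates.** Split the set $\{\xi\in[c_1/2,2c_2]:|V_{g_0,h}(t,\xi)|>c_1/2\}$ into groups at every gap longer than $dc_1$. Let $\widetilde K$ be the number of groups at $t=0$. Let $\check\xi_k(t)$ be the centroid of the $k$th group under the weight $(|V_{g_0,h}(t,\xi)|-c_1/2)_+$. With $J=\lceil\sqrt h\rceil$, put
$$\check A_k(t)=|V_{g_0,h}(t,\check\xi_k(t))|,\qquad\check v_k(t)=\frac{\sqrt h}{4\|g_1\|^2J}\sum_{j=1}^J\big|V_{g_1,\sqrt h}\big(t+7j\sqrt h,\check\xi_k(t)\big)\big|^2 .$$

**Components, frequencies and phases.** For $t\in h\mathbb Z$ and $\nu=0,1$, let $\widetilde a_\nu$ be
$$\Big\{\frac{\ell\,\check v_k}{\pi^2\check A_k^2\,\epsilon^2\check\xi_k^2\,\|u_\nu\|^2}\Big\}^{1/5},$$
rounded up to a multiple of $h$. Set
$$\widetilde F_k(t)=V_{g_0,\widetilde a_0}(t,\check\xi_k),\qquad\widetilde\phi_k'(t)=\check\xi_k+\frac1{2\pi\widetilde a_1}\operatorname{Im}\frac{V_{g_1,\widetilde a_1}(t,\check\xi_k)}{\widetilde F_k(t)}.$$
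The second formula is a reassignment rule, as in SST, but its two windows are optimised separately. For $0\le x<h$ put
$$\widetilde\phi_k'(t+x)=\widetilde\phi_k'(t),\qquad\widetilde F_k(t+x)=\widetilde F_k(t)e^{2\pi i\widetilde\phi_k'(t)x}.$$
The phase estimate is $\widetilde\phi_k=\arg\widetilde F_k/(2\pi)$, taken modulo one.

**Amplitudes.** With $\kappa$ from (A4) below, put
$$D=h\epsilon^{-\kappa/5},\qquad a_2=\min\{h,(r_*/\epsilon^2)^{1/4}\},\qquad x_j=jD,\qquad w_j(y)=w((y-x_j)/D).$$
Define the block statistics
$$U_j(\xi)=\frac1D\int w_j(y)\operatorname{Re}\big\{V_{g_2,a_2}(y,\xi)\overline{V_{g_3,a_2}(y,\xi)}\big\}dy .$$
For $t\in H\mathbb Z$, let $G$ be $\max\{(6\ell_A\check v_k/(\epsilon\check\xi_k)^2)^{1/3},\,r_*/\epsilon\}$, rounded up to a multiple of $H$. Take weights $\lambda_j\propto(1-|x_j-t|/G)_+$ with sum one, and set
$$\widetilde A_k(t)=\Big\{\sum_j\lambda_jU_j\big(\check\xi_k(x_{j-1})\big)\Big\}_+^{1/2}.$$
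Keep this value on $[t,t+H)$. The disjoint windows remove the bias due to the unknown noise power. Taking the frequency from the preceding block removes the bias due to selecting a ridge from the same data.

**Trend.** Put $\widetilde T(t)=Y(\rho_0(\cdot-t))$. Here $\widehat\rho_0$ is smooth and even, takes values in $[0,1]$, equals one near $[-c_0,c_0]$, and has compact support in $\{|\xi|<\min(c_0+\delta',c_1)\}$.

If an expression above is undefined, the corresponding estimate is set to zero. The estimators use $\epsilon$, $\sigma_0$, $L$, $\alpha$, $\delta$ and the fixed constants of the model. They do not use $K$, the function $\sigma$ or the law of $\Phi$.

### 3.3. Theory

We let $\epsilon\to0$. The quantities $f,T,\sigma,\sigma_0,L,\alpha$ may vary with $\epsilon$. All other parameters, including the process $\Phi$, are fixed.

**Assumption (A1).** We have $T=T_0+T_1$ with both terms continuous, and $|T_1|\le C_T\epsilon$. The function $T_0$ grows at most polynomially, and its Fourier transform is supported in $[-c_0,c_0]$.

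**Assumption (A2).** The process $\Phi$ is real and centred, with $\mathbb E|\Phi(g)|^2=\int_\Omega|\widehat g_\mu|^2S$. The spectral density $S$ is even, bounded, continuous, and positive on $[c_1,c_2]$.

For each $m\ge1$ there is a real centred random linear functional $\Phi^m$ that is $m$-dependent: its restrictions to any two sets more than $m$ apart are independent. For every $p\ge2$,
$$\|\Phi(g)\|_{L^p}\le B_p\|g\|_*,\qquad\|\Phi(g)-\Phi^m(g)\|_{L^p}\le B_pm^{-p}\|g\|_*,$$
where $\|g\|_*=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|g|$.

**Assumption (A3).** The function $\sigma$ is smooth, with $\sigma_0/C_\sigma\le\sigma\le C_\sigma\sigma_0$ and $|\sigma'|\le C_\sigma\epsilon\sigma_0$.

**Assumption (A4).** For some $\kappa>0$,
$$\epsilon^{1-\kappa}\le\sigma_0\le\epsilon^{-1/4+\kappa},\qquad0\le L\le\epsilon^{-1/\kappa},\qquad\epsilon^{1/\kappa}\le\alpha\le\tfrac12,\qquad\ell_A\to\infty .$$

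The trend condition of CCW implies (A1); see Section S.4. Truncating the moving average representation verifies the dependence condition in (A2) for ARMA errors whose i.i.d. innovations have all moments. The same argument covers Gaussian white noise and Gaussian CARMA$(p,q)$ errors with $q\le p$.

**Notation (N1).** For the $k$th component at time $t$, put
$$M=\epsilon\phi_k'(t),\qquad v=\sigma(t)^2S(\phi_k'(t)),\qquad\Lambda=\frac{\ell v}{\pi^2A_k(t)^2},$$
$$r_0=\tfrac12I_0^{-2/5}M^{1/5}\Lambda^{2/5},\qquad r_1=(I_0+\tfrac4{15})^{-1/5}M^{3/5}\Lambda^{1/5},\qquad r_A=(6\ell_AMv)^{1/3}.$$

**Theorem 3.2 (Upper bounds).** *Assume (A1)–(A4). There is a constant $C$ such that the following holds for all small $\epsilon$, uniformly in $f\in\mathcal A$, $T$ and $\sigma$. With probability at least $1-\alpha$ we have $\widetilde K=K$ and, simultaneously for all $k$ and all $t\in[0,L]$:*

*(i) $|\widetilde\phi_k'(t)-\phi_k'(t)|\le(1+\delta)r_1$;*

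*(ii) $|\widetilde F_k(t)-F_k(t)|\le(1+\delta)2\pi A_k(t)r_0$ and $\operatorname{dist}(\widetilde\phi_k(t)-\phi_k(t),\mathbb Z)\le(1+\delta)r_0$;*

*(iii) $|\widetilde A_k(t)-A_k(t)|\le(1+\delta)r_A+Cr_*$.*

*In addition, for every $t$:*

*(iv) $\mathbb E|\widetilde T(t)-T(t)|^2\le\sigma(t)^2\big(\int_{-c_0}^{c_0}S+\delta\sup S\big)$.*

For the converse, fix $f^\circ=\sum_jA_j^\circ\cos(2\pi\xi_j^\circ t)\in\mathcal A$ whose frequencies satisfy the separation condition strictly, and fix an index $k$. Let $\mathcal N$ consist of those $f\in\mathcal A$ that differ from $f^\circ$ only in the $k$th component and satisfy $|A_k-A_k^\circ|\le\delta$ and $|\phi_k'-\xi_k^\circ|\le\delta$.

**Theorem 3.3 (Lower bounds).** *Assume (A2)–(A4), with $\Phi$ Gaussian and $\inf_\Omega S>0$. The following hold for all small $\epsilon$, even for estimators that know $f^\circ$, $\sigma$ and $S$. In (i) and (ii), $T=0$.*

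*(i) Take any one of the pairs of target and radius*
$$(\phi_k',\,r_1),\qquad(F_k,\,2\pi A_kr_0),\qquad(\phi_k\bmod1,\,r_0),\qquad(A_k,\,r_A).$$
*For every estimator there is an $f\in\mathcal N$ under which, with probability greater than $\alpha$, the error exceeds $1-\delta$ times the radius at some $t\in[0,L]$.*

*(ii) The same holds for the pair $(A_k,cr_*)$, for some constant $c>0$.*

*(iii) With $f=f^\circ$, the worst-case mean squared error over (A1) of any estimator of $T(t)$ is at least $(1-\delta)\sigma(t)^2\int_{-c_0}^{c_0}S$.*

Four remarks help to interpret these results.

(a) The theorems answer Q1 and Q2. In the exact radii, the error process enters only through $\sigma(t)^2S(\phi_k'(t))$, and not knowing this function costs nothing asymptotically. CCW suggested that using the autocorrelation might improve estimation, and this quantifies the gain.

(b) The two amplitude terms satisfy
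$$r_*/r_A\asymp(\epsilon^5\sigma_0^{22}/\ell_A)^{1/39}.\tag{2}$$
For $\sigma_0\le\epsilon^{-5/22}$, and in particular for bounded noise, the exact amplitude radius is therefore $r_A$. Its lower bound is proved with the phase known, so the unknown phase costs nothing in this range. For $\sigma_0=\epsilon^{-b}$ with $5/22<b<1/4$, the optimal error has order $\epsilon^{(6-16b)/13}\ell_A^{4/13}$, which is polynomially larger than $r_A$. This answers Q3.

(c) The range of $\sigma_0$ in (A4) is the natural one. Apart from logarithms, at $\sigma_0=\epsilon$ the radii $r_0,r_1,r_A$ reach the order $\epsilon$ of CCW's identifiability bound. At $\sigma_0=\epsilon^{-1/4}$ the phase radius reaches order one.

(d) CCW's assumptions on $\Phi$ alone do not permit such bounds. They allow $\Phi(t)=Z_1\cos2\pi\xi t+Z_2\sin2\pi\xi t$ with independent standard Gaussian $Z_1,Z_2$. For $f=A\cos(2\pi\xi t+\theta)$ and small constant $\sigma$, the data then reveal only $Ae^{i\theta}+\sigma(Z_1-iZ_2)$. An error of order $\sigma$ is unavoidable, however small $\epsilon$ is.

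## 4. Discussion

We have determined the limits of accuracy in CCW's model under short-range dependent errors. The results are asymptotic, and we report no numerical study. Several problems remain.

- For $\sigma_0$ above $\epsilon^{-5/22}$ by a power of $\epsilon$, the leading constant for the amplitude is not determined.
- The estimators use $\epsilon$. The price of adapting to it is not studied here.
- Assumption (A2) excludes heavy tails and long memory. For a particular non-Gaussian error law, a likelihood method may achieve smaller constants.

## References

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Chen, Y.-C., Cheng, M.-Y. and Wu, H.-T. (2014). Non-parametric and adaptive modelling of dynamic periodicity and trend with heteroscedastic and dependent errors. *J. R. Statist. Soc. B* 76. Theorem numbers refer to arXiv:1210.4672.

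Daubechies, I., Lu, J. and Wu, H.-T. (2011). Synchrosqueezed wavelet transforms: an empirical mode decomposition-like tool. *Appl. Comput. Harmon. Anal.* 30.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Fuller, A. T. (1960). Relay control systems optimized for various performance criteria. *Proc. First IFAC Congress*, Moscow.

Gabushin, V. N. (1968). Exact constants in inequalities between norms of derivatives of functions. *Math. Notes* 4.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

Katkovnik, V. (1997). Nonparametric estimation of instantaneous frequency. *IEEE Trans. Inform. Theory* 43.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* 38.

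Korostelev, A. P. (1996). A minimaxity criterion in nonparametric regression based on large-deviations probabilities. *Ann. Statist.* 24.

Leonov, S. L. (1997). On the solution of an optimal recovery problem and its applications in nonparametric regression. *Math. Methods Statist.* 6.

Liu, G.-R., Sheu, Y.-C. and Wu, H.-T. (2025). Probabilistic analysis of scalogram ridges in signal processing. arXiv:2501.00270.

Nazin, A. and Katkovnik, V. (1998). Minimax lower bound for time-varying frequency estimation of harmonic signal. *IEEE Trans. Signal Process.* 46.

Sourisseau, M., Wu, H.-T. and Zhou, Z. (2022). Asymptotic analysis of synchrosqueezing transform—toward statistical inference with nonlinear-type time-frequency analysis. *Ann. Statist.* 50.

Thakur, G., Brevdo, E., Fučkar, N. S. and Wu, H.-T. (2013). The synchrosqueezing algorithm for time-varying spectral analysis: robustness properties and new paleoclimate applications. *Signal Processing* 93.

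Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, H.-T. and Zhou, Z. (2025). Uncertainty quantification of synchrosqueezing transform under complicated nonstationary noise. arXiv:2506.00779.

Yang, H. (2018). Statistical analysis of synchrosqueezed transforms. *Appl. Comput. Harmon. Anal.* 45.

Zhao, L. H. (1997). Minimax linear estimation in a white noise problem. *Ann. Statist.* 25.

---

# Supplementary Materials

## S.1. Proof of Lemma 3.1

Let $\gamma=(3+\sqrt{33})/2$, so that $\gamma^2=3\gamma+6$. Define $q\in(0,1)$ by $q+1/q=\gamma$, and put $b=\sqrt{(1+q^2)/2}$ and $s=b/q-b$. Then $b^2/q=\gamma/2$ and $s^2=\gamma/2+3$. On $[-b/q,b]$ set
$$u(x)=\tfrac12(1-x^2),\qquad P(x)=\tfrac1{24}(x+b/q)(b-x)Q(x),\qquad Q(x)=x^2-sx+\gamma-3.$$
Expanding gives $24P=-x^4+6x^2-\frac32s(\gamma-2)x+3$, so $P''=u$. The discriminant of $Q$ is $15-7\gamma/2<0$, so $P>0$ inside the interval.

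We have $Q(b)=q^2+\gamma/2-2$ and $Q(-b/q)=q^{-2}+\gamma/2-2$. The identity $(\gamma-4)(\gamma+1)=2$ gives $Q(b)=q^3Q(-b/q)$. Together with direct evaluation of $u$, this yields
$$u(b)=-q^2u(-b/q),\qquad u'(b)=-qu'(-b/q),\qquad P'(b)=-q^3P'(-b/q).$$

Extend both functions recursively by
$$u(2b+qx)=-q^2u(x),\qquad P(2b+qx)=-q^4P(x),$$
and by zero from the point $2b/(1-q)<2$ onwards. The extensions are $C^1$ and satisfy $P''=u$ and $u''=-\operatorname{sign}P$ almost everywhere. Define
$$u_0(y)=u(|y|),\qquad u_1(y)=\operatorname{sign}(y)\,u(|y|-1).$$

To compute the norms, let $I=\int_0^\infty u^2$ and $B=\int_0^\infty|P|$. The Lipschitz function $u^2/2-|P|-P'u'$ has derivative zero almost everywhere and vanishes for large $x$, so it vanishes identically. Integrating it over $(0,\infty)$ gives $I=4B$. Integrating $uP''$ by parts twice gives $I=-P'(0)/2-B$. Hence $2I=s(\gamma-2)/20=I_0$. Since $\int_{-1}^0u^2=2/15$, both norms are as stated.

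Finally, put $B_\nu=2\int_{-\nu}^\infty|P|$. Suppose $R(0)=R'(0)=0$ and $|R''|\le1$. Two integrations by parts on each half-line give $|\int u_\nu R|\le B_\nu$. For $R(y)=u_\nu(y)-u_\nu^{(\nu)}(0)y^\nu$ they give $\int u_\nu R=-B_\nu$. Thus
$$B_\nu+\|u_\nu\|^2=u_\nu^{(\nu)}(0)\int y^\nu u_\nu .$$
The last integral is therefore positive, and dividing by it completes the proof. ∎

## S.2. Proof of Theorem 3.2

Constants $c,C>0$ depend only on the fixed parameters. All $o(1)$ terms have uniform deterministic bounds.

Call an event *overwhelming* if its complement has probability $O(\epsilon^n)$ for every $n$. Write $Z\prec x$, or $Z=O_\prec(x)$, if $\{|Z|\le\epsilon^{-c}x\}$ is overwhelming for every $c>0$. We use only polynomially many time points and bandwidths. The overwhelming events can therefore be intersected, at a total cost of $o(\alpha)$.

Put $\vartheta=\epsilon h^2=\sigma_0/\sqrt h$. Assumption (A4) gives
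$$\begin{gathered}\epsilon^{-2\kappa/5}\le h\le\epsilon^{-1/2+2\kappa/5},\qquad\vartheta\le\epsilon^{4\kappa/5},\qquad\epsilon D^2\le\epsilon^{2\kappa/5},\\ D/H\le\epsilon^{\kappa/15},\qquad H\le\epsilon^{-11/13},\qquad\ell_A\le\ell\le C\log(1/\epsilon).\end{gathered}\tag{S.1}$$

Write $X=X^0+N$, where $N(t)=\Phi(\sigma\rho(\cdot-t))$, and correspondingly $V_{g,a}=V^0_{g,a}+N_{g,a}$. Throughout, $g$ is a fixed smooth window supported in $[-3,3]$, and $\xi\in[c_1/2,2c_2]$. We begin with four lemmas.

**Lemma S.1.** *Let $\epsilon^{-c}\le a\le\epsilon^{-1/2}$. If $|\xi-\phi_k'(t)|\le dc_1/2$, then*
$$V^0_{g,a}(t,\xi)=\int F_k(t+ay)g(y)e^{-2\pi i\xi ay}dy+O(\epsilon).$$
*If there is no such $k$, then $V^0_{g,a}(t,\xi)=O(\epsilon)$.*

*Proof.* The filter $\rho$ annihilates $T_0$ and reproduces harmonics with frequency in $[c_1,c_2]$. In discrete time both facts follow from Poisson summation. Moreover,
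$$|F_j(t+x)-F_j(t)e^{2\pi i\phi_j'(t)x}|\le C\epsilon(|x|+x^2).\tag{S.2}$$
Since separation bounds $K$, it follows that $X^0=f+O(\epsilon)$.

Now write $2f=\sum_j(F_j+\overline{F_j})$. Every term other than the one displayed in the lemma has the form
$$\int B(x)\,a^{-1}g((x-t)/a)\,e^{i\theta(x)}dx,$$
where $|B|\le C$, $|B'|+|\theta''|\le C\epsilon$ and $|\theta'|\ge c$ on the support. Integration by parts turns this into $O(\epsilon)$ plus $i/a$ times the same integral with $(B,g)$ replaced by $(B/\theta',g')$. Iterating gives $O(\epsilon+a^{-n})$ for any fixed $n$. ∎

**Lemma S.2.** *Let $R\ge0$ be bounded and even on $\Omega$, and continuous near $[c_1,c_2]$. Let $W\in C_c^1$ be complex with $\|W'\|\le\eta\|W\|$, and let $e(x)=\operatorname{Re}\{W(x)e^{2\pi i\xi x}\}$ with $\xi\in[c_1,c_2]$. Then, uniformly as $\eta\to0$,*
$$\int_\Omega|\widehat e_\mu|^2R=\{R(\xi)/2+o(1)\}\|W\|^2.$$

*Proof.* Write $W=W_1+W_2$, where $\widehat W_1$ is the restriction of $\widehat W$ to $[-\sqrt\eta,\sqrt\eta]$. By Plancherel's theorem and the Sobolev inequality,
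$$\|W_2\|_{L^2(\mu)}\le C(\|W_2\|+\|W_2'\|)\le C\sqrt\eta\,\|W\|.$$
The spectrum of $\operatorname{Re}(W_1e^{2\pi i\xi x})$ consists of two disjoint parts inside $\Omega$, within $\sqrt\eta$ of $\pm\xi$. Each has energy $\|W_1\|^2/4$, and there is no aliasing. ∎

Choose a smooth cutoff $\chi$ supported in $[-1,1]$ and equal to one near zero. Set
$$N^m(t)=\Phi^m\big(\sigma\rho(\cdot-t)\chi((\cdot-t)/m)\big).$$
This process is centred and $3m$-dependent. By (A2), for all $p$ and $n$,
$$\|N^m(t)\|_{L^p}\le C_p\sigma_0,\qquad\|N(t)-N^m(t)\|_{L^p}\le C_{p,n}\sigma_0m^{-n}.\tag{S.3}$$
From now on take $m=h^{1/10}$. Since $(r_*/\epsilon^2)^{1/4}\ge\epsilon^{-1/13}$, we have $m=o(a_2)$.

**Lemma S.3.** *The following hold for $N$, and also with $N^m$ in place of $N$.*

*(a) Let $e$ be bounded and supported in an interval of length $a\in[1,1/\epsilon]$. For all $p$ and $c>0$,*
$$\Big\|\int eN\Big\|_{L^2}\le C\sigma_0\|e\|,\qquad\Big\|\int eN\Big\|_{L^p}\le C_{p,c}\,\epsilon^{-c}\sigma_0\sqrt a\,\sup|e|.$$

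*(b) Let $e$ be as in Lemma S.2, with $\eta=o(1)$ and support within distance $o(1/\epsilon)$ of $t$. Then*
$$\operatorname{var}\int eN=(\tfrac12+o(1))\,\sigma(t)^2S(\xi)\|W\|^2.$$

*(c) For $1\le a\le\epsilon^{-1/2}$,*
$$\sup_\xi|N_{g,a}(t,\xi)|\prec\sigma_0/\sqrt a,\qquad\sup_\xi|\partial_\xi N_{g,a}(t,\xi)|\prec\sigma_0\sqrt a.$$

*Proof.* By (S.3) it suffices to treat $N$. We have $\int eN=\Phi(\sigma\cdot(\rho*e))$. By Schur's test, convolution with a rapidly decreasing function maps $L^2(\mathbb R)$ boundedly into $L^2(\mu)$. This proves the first bound in (a).

In (b), the same test shows that replacing $\sigma$ by $\sigma(t)$ costs $o(\sigma_0\|W\|)$ in $L^2$. Then apply Lemma S.2 with Lebesgue measure and $R=\widehat\rho^{\,2}S$.

For the second bound in (a), use (S.3) to replace $N$ by $N^{m'}$ with $m'=\epsilon^{-c}$. Cut the interval into pieces of length $4m'$, the last possibly shorter. The odd pieces are independent, and so are the even pieces. The Marcinkiewicz–Zygmund inequality gives the bound $C_p\sigma_0\sqrt{am'}\sup|e|$.

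For (c), apply (a) on a frequency grid of mesh $\epsilon^2$. Between grid points use $|\partial_\xi N_{g,a}|\le C\int_{t-3a}^{t+3a}|N|\prec a\sigma_0$. The derivative bound then follows from $\partial_\xi N_{g,a}=-2\pi ia\,N_{yg(y),a}$. ∎

The last lemma is a form of Freedman's (1975) inequality.

**Lemma S.4.** *Let $\zeta_j$ be polynomially many real martingale differences whose conditional variances sum to at most a number $\Sigma$. Suppose that, for some $c>0$ and every $p$, $\|\zeta_j\|_{L^p}\le C_p\epsilon^c\sqrt\Sigma$. Then, for $1\le l\le C\log(1/\epsilon)$ and every $n$,*
$$\Pr\Big\{\Big|\sum_j\zeta_j\Big|>(1+\delta')\sqrt{2l\Sigma}\Big\}\le2e^{-(1+\delta')l}+O(\epsilon^n).$$

*Proof.* Let $B=\epsilon^{c/2}\sqrt\Sigma$ and $\lambda=\sqrt{2l/\Sigma}$, so that $\lambda B\to0$. The event $\{\max_j|\zeta_j|\le B\}$ is overwhelming. For $y\le\lambda B$ we have $e^y\le1+y+e^{\lambda B}y^2/2$. Successive conditioning gives
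$$\mathbb E\exp\Big\{\lambda\sum_j\min(\zeta_j,B)\Big\}\le e^{(1+o(1))l}.$$
Apply Markov's inequality, and repeat with $-\zeta_j$. ∎

### Step 1: The pilot estimates

Lemma S.1, (S.2) and Lemma S.3(c) give
$$V_{g_0,h}(t,\xi)=F_k(t)\,\widehat g_0\big(h(\xi-\phi_k'(t))\big)+O_\prec(\vartheta)$$
uniformly for $|\xi-\phi_k'(t)|\le dc_1/2$. Outside these $K$ intervals, $V_{g_0,h}\prec\vartheta$ uniformly.

So, with overwhelming probability, the thresholded set contains each $\phi_k'(t)$ and lies within $C/h$ of these points. It therefore has exactly $K$ groups.

The weight of the $k$th group has mass at least $c/h$. Since $|\widehat g_0|$ is even, its first moment about $\phi_k'(t)$ is $O_\prec(\vartheta/h^2)$. Hence
$$\check\xi_k(t)-\phi_k'(t)\prec\epsilon h,\qquad\check A_k(t)-A_k(t)\prec\vartheta.\tag{S.4}$$

Consider next the transforms in $\check v_k$, whose noise has scale $\sigma_0h^{-1/4}=\epsilon h^{9/4}$. Since $\int g_1=0$, their signal parts are $O_\prec(\epsilon h^{3/2})$. Replacing $\check\xi_k$ by $\phi_k'(t)$ changes their noise parts by $O_\prec(\sigma_0h^{1/4}\epsilon h)$. Both errors are smaller than the noise scale by a power of $\epsilon$.

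After we also replace $N$ by $N^m$, the $J$ squared moduli are independent. By Lemma S.3(b), each has mean $(4+o(1))v\|g_1\|^2/\sqrt h$. By Lemma S.3(a) and the Marcinkiewicz–Zygmund inequality, their average has relative fluctuation $O_\prec(J^{-1/2})$. Thus, with overwhelming probability,
$$\check v_k=(1+o(1))v,\qquad\widetilde a_\nu=(1+o(1))a_\nu,\qquad a_\nu:=\Big(\frac{\Lambda}{M^2\|u_\nu\|^2}\Big)^{1/5}\asymp h\ell^{1/5}.\tag{S.5}$$

### Step 2: The noise on the true frequency curve

Fix $t\in h\mathbb Z\cap[0,L]$, a multiple $a$ of $h$ in $[h,Ch\ell^{1/5}]$, and a unit complex number $z$. By Lemma S.3(b), the variable $\operatorname{Re}\{zN_{g_\nu,a}(t,\phi_k'(t))\}$ has variance $(2+o(1))v\|g_\nu\|^2/a$.

Replace $N$ by $N^m$, and cut the window into blocks of length $\sqrt a$ separated by gaps of length $4m$. The gap contributions are independent. Their sum has $L^p$ norm at most $C_pma^{-1/4}\sigma_0/\sqrt a$, where $ma^{-1/4}\le h^{-3/20}$. The gaps therefore affect neither the leading variance nor, with overwhelming probability, the leading size of the variable.

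The block contributions are also independent, with $L^p$ norms at most $C_{p,c}\epsilon^{-c}a^{-1/4}\sigma_0/\sqrt a$. Hence Lemma S.4 applies to them with $l=\ell$.

Let $z$ range over a fixed finite set such that $|\zeta|\le(1+\delta')\max_z\operatorname{Re}(z\zeta)$ for all $\zeta\in\mathbb C$. We obtain
$$\frac{|N_{g_\nu,a}(t,\phi_k'(t))|}{2\pi A_k(t)}\le(1+o(1))(1+\delta')^2\|g_\nu\|\sqrt{\Lambda/a}\tag{S.6}$$
for all these $t,a,k,\nu$ at once, except with probability
$$C(1+L/h)\,\ell^{1/5}e^{-(1+\delta')\ell}+o(\alpha)=o(\alpha).$$

### Step 3: Frequencies, components and phases

Let $t$ be a grid point and $a=\widetilde a_\nu$. Put $R(x)=\phi_k(t+x)-\phi_k(t)-\phi_k'(t)x$. By (S.4), we have $(\phi_k'(t)-\check\xi_k)ay+R(ay)\prec\vartheta$ on the window. Linearising the exponential in Lemma S.1 and using Lemma S.3(c) gives
$$\begin{aligned}V_{g_\nu,a}(t,\check\xi_k)={}&F_k(t)\int g_\nu(y)\big[1+2\pi i\{(\phi_k'(t)-\check\xi_k)ay+R(ay)\}\big]dy\\&+N_{g_\nu,a}(t,\phi_k'(t))+O_\prec(\vartheta^2+\epsilon h).\end{aligned}$$
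The remainder is smaller than $\vartheta$ by a power of $\epsilon$.

For $\nu=0$, the pilot error drops out because $g_0$ is even. In particular $\widetilde F_k-F_k\prec\vartheta$. For $\nu=1$, the pilot error cancels in the definition of $\widetilde\phi_k'$, because $\int g_1=0$ and $\int yg_1=1$. Replacing $\widetilde F_k$ by $F_k$ in that definition changes the quotient by $O_\prec(\vartheta^2)$.

We also have
$$\Big|\int g_\nu(y)R(ay)dy\Big|\le(1+o(1))Ma^2\beta(g_\nu),\qquad\sqrt{\Lambda/a_\nu}=Ma_\nu^2\|u_\nu\|.$$
Combine these facts with (S.5), (S.6) and (1). The error $|\widetilde F_k-F_k|/(2\pi A_k)$ for $\nu=0$, and the error $|\widetilde\phi_k'-\phi_k'|$ for $\nu=1$, are at most
$$(1+o(1))(1+\delta')^3Ma_\nu^{2-\nu}u_\nu^{(\nu)}(0)=(1+o(1))(1+\delta')^3r_\nu .$$

Between grid points the radii change by a factor $1+o(1)$. The frequency error grows by $O(\epsilon h)=o(r_1)$, and the component error grows by $O(hr_1+\epsilon h^2)=o(r_0)$. Here we used $\ell\to\infty$.

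The phase error is at most $(2\pi)^{-1}\arcsin(|\widetilde F_k-F_k|/A_k)$, and $r_0\to0$. This proves (i) and (ii).

### Step 4: One amplitude block

Write $a=a_2$. Let $U_j^m(\xi)$ be the block statistic computed from $X^0+N^m$, for a deterministic $\xi$ satisfying
$$|\xi-\phi_k'(x_j)|\le2c_2\epsilon D.\tag{S.7}$$
We have $a\le h=o(D)$. So this statistic, and the frequency pilot at $x_j$, use the filtered record only on an interval $I_j$ centred at $x_j$. These intervals can be taken at least $cD$ apart.

Decompose $U_j^m=U_j^0+\mathcal L_j+\mathcal Q_j$ into terms of degree zero, one and two in $N^m$.

*The signal term.* We claim that
$$U_j^0=A_k(x_j)^2+O(\epsilon^2a^4+\epsilon D).\tag{S.8}$$
Put $\theta(x)=2\pi(\phi_k(x)-\xi x)$ and $E=e^{i\theta}$. On $I_j$ we have $|\theta'|\le C\epsilon D$ and $|\theta''|\le C\epsilon$. Hence $|E''|\le C\epsilon$ by (S.1).

Write $g^{[a]}=a^{-1}g(\cdot/a)$ and $e_n=E-g_n^{[a]}*E$ for $n=2,3$. On the support of $w_j$ we have $e_n=O(\epsilon a^2)$, and Lemma S.1 gives
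$$V^0_{g_n,a}(y,\xi)=A_k(x_j)e^{2\pi i\xi y}(E-e_n)(y)+O(\epsilon D).$$
It therefore suffices to show that $\operatorname{Re}\int w_j\overline Ee_n=O(\epsilon^2a^4D)$.

The moments of orders zero to three of the measure $\delta_0-g_n$ vanish. It is thus the fourth derivative of a continuous function $\Psi_n$ supported in $[-3,3]$. Integrating by parts twice,
$$\int w_j\overline Ee_n=a^4\int\big(w_j''\overline E+2w_j'\overline{E'}+w_j\overline{E''}\big)\,(\Psi_n^{[a]}*E'').$$
The last two terms in the first bracket are $O(\epsilon)$, so they contribute $O(\epsilon^2a^4D)$. For the first term, $w_j''=O(D^{-2})$, and for $|x-y|\le3a$,
$$\operatorname{Re}\{\overline{E(y)}E''(x)\}=\operatorname{Re}\big\{(i\theta''(x)-\theta'(x)^2)e^{i(\theta(x)-\theta(y))}\big\}=O(\epsilon^2Da+\epsilon^2D^2).$$
Its real part also contributes $O(\epsilon^2a^4D)$. This proves (S.8).

*The linear term.* For $y\in\operatorname{supp}w_j$ and $|x-y|\le3a$, the preceding expansion gives
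$$V^0_{g_n,a}(y,\xi)e^{2\pi i\xi(x-y)}=F_k(x)+o(1).$$
Changing the order of integration,
$$\mathcal L_j=\frac1D\int_{I_j}\{4w_j(x)\operatorname{Re}F_k(x)+o(1)\}N^m(x)dx,$$
with a deterministic kernel. So $\mathcal L_j$ is centred. With $A_k$ and $v$ evaluated at $x_j$, Lemma S.3 gives
$$\operatorname{var}\mathcal L_j=(8+o(1))\frac{A_k^2v\|w\|^2}{D},\qquad\|\mathcal L_j\|_{L^p}\le C_{p,c}\frac{\epsilon^{-c}\sigma_0}{\sqrt D}.\tag{S.9}$$

*The quadratic term.* At each $y$, the two noise transforms are independent, because their supports are $ca>3m$ apart. Their product is therefore centred. By Lemma S.3(a), its $L^2$ norm is at most $C\sigma_0^2/a$, and its $L^p$ norm is at most $C_{p,c}\epsilon^{-c}\sigma_0^2/a$.

Cut the $y$-integral into pieces of length $a$. Pieces whose indices agree modulo eight are independent. Hence
$$\mathbb E\mathcal Q_j=0,\qquad\operatorname{var}\mathcal Q_j\le\frac{C\sigma_0^4}{aD},\qquad\|\mathcal Q_j\|_{L^p}\le C_{p,c}\frac{\epsilon^{-c}\sigma_0^2}{\sqrt{aD}}.\tag{S.10}$$

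### Step 5: Averaging the amplitude blocks

Let $\xi_j$ be the pilot $\check\xi_k(x_{j-1})$ computed from $X^0+N^m$, provided it exists and satisfies (S.7). Otherwise let $\xi_j=\phi_k'(x_j)$. Step 1 also applies to $N^m$, and $D=h\epsilon^{-\kappa/5}$, so the first case is overwhelming.

With overwhelming probability, the pilots from $X$ and from $X^0+N^m$ are centroids over the same interval $\{|\xi-\phi_k'(x_{j-1})|\le dc_1/2\}$, with masses at least $c/h$. By (S.3), they differ by $O_\prec(\epsilon^n)$ for every $n$. The block statistic is Lipschitz in $\xi$ and in the $L^1(I_j)$ norm of the record, with constants that are $O_\prec(\epsilon^{-C})$. Therefore
$$U_j(\check\xi_k(x_{j-1}))-U_j^m(\xi_j)\prec\epsilon^2 .$$

The restrictions of $N^m$ to the intervals $I_j$ are independent, and $\xi_j$ depends only on the restriction to $I_{j-1}$. Consequently $\mathcal L_j(\xi_j)$ and $\mathcal Q_j(\xi_j)$ are martingale differences, and (S.9) and (S.10) hold conditionally on the past.

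Fix $t\in H\mathbb Z\cap[0,L]$ and a multiple $G$ of $H$ in $[H,CH\ell_A^{1/3}]$. Then $\epsilon G\to0$, and
$$\sum_j\lambda_j|x_j-t|=(\tfrac13+o(1))G,\qquad\sum_j\lambda_j^2=(\tfrac23+o(1))\frac DG,\qquad\max_j\lambda_j\le\frac{CD}G.$$
Since $D/G\le\epsilon^{\kappa/15}$, Lemma S.4 applies with $l=\ell_A$ to both weighted martingales. Together with (S.8), it gives
$$\begin{aligned}\Big|\sum_j\lambda_jU_j^m(\xi_j)-A_k(t)^2\Big|\le{}&(2+o(1))A_k(t)\Big\{\frac{MG}3+(1+\delta')^2\sqrt{\frac{8\ell_Av}{3G}}\Big\}\\&+C\Big\{\epsilon^2a^4+\epsilon D+\sigma_0^2\sqrt{\frac{\ell_A}{aG}}\Big\}.\end{aligned}\tag{S.11}$$
This holds for all such $t,G,k$ at once, except with probability
$$C(1+L/H)\,\ell_A^{1/3}e^{-(1+\delta')\ell_A}+o(\alpha)=o(\alpha).$$

Put $G_0=r_A/M$. By (S.5), the selected bandwidth lies in the range just considered and satisfies
$$\max\{(1-o(1))G_0,\ r_*/\epsilon\}\le G\le(1+o(1))G_0+r_*/\epsilon+H.$$
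We have $\epsilon D\le\epsilon H=o(r_A+r_*)$ and $\sqrt{8\ell_Av/(3G_0)}=2r_A/3$. The first brace in (S.11) is therefore at most $(1+o(1))(1+\delta')^2r_A+Cr_*$.

In the second brace, $\epsilon^2a^4\le r_*$. If $a=(r_*/\epsilon^2)^{1/4}$, the last term is at most $r_*$, because
$$r_*^2\cdot(r_*/\epsilon^2)^{1/4}\cdot(r_*/\epsilon)=\sigma_0^4\ell_A.\tag{S.12}$$
If $a=h$, the last term equals $\vartheta\sigma_0\sqrt{\ell_A/G}=o(r_A)$.

The right side of (S.11) tends to zero, so taking square roots divides the error by $(2+o(1))A_k(t)$. The extension between grid points costs $O(\epsilon H)$. This proves (iii).

### Step 6: The trend

The filter $\rho_0$ reproduces $T_0$ and annihilates harmonics with frequency in $[c_1,c_2]$. By (A1) and (S.2),
$$\widetilde T(t)-T(t)=\Phi(\sigma\rho_0(\cdot-t))+O(\epsilon).$$
Replacing $\sigma$ by $\sigma(t)$ costs $O(\epsilon\sigma_0)$ in $L^2$. The remaining variance is
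$$\sigma(t)^2\int\widehat\rho_0^{\,2}S\le\sigma(t)^2\Big(\int_{-c_0}^{c_0}S+2\delta'\sup S\Big).$$
Since $\epsilon=o(\sigma_0)$, part (iv) follows. ∎

## S.3. Proof of Theorem 3.3

Subtract the known components, and write $A=A_k^\circ$, $\xi=\xi_k^\circ$ and $M=\epsilon\xi$. The data form a Gaussian shift experiment. A shift $e$ has squared Cameron–Martin norm
$$\|e\|_{\rm CM}^2=\int_\Omega|\widehat{(e/\sigma)}_\mu|^2/S .$$

We use one elementary fact twice. Suppose each of $n$ independent decisions is wrong with probability at least $p$, and $np/\alpha\to\infty$. Then, for small $\epsilon$, some decision is wrong with probability at least $1-e^{-2\alpha}>\alpha$.

### Step 1: The exact constants

Take $\nu=1$ for the frequency, and $\nu=0$ for the phase or the component. Mollify $(1-\delta/3)u_\nu$ to obtain a smooth $\bar u$ supported in $[-3,3]$ with
$$|\bar u''|\le1-\delta/3,\qquad\|\bar u\|\le(1-\delta/3)\|u_\nu\|,\qquad\bar u^{(\nu)}(0)\ge(1-\delta/2)u_\nu^{(\nu)}(0).$$

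Choose points $t_1,\dots,t_n\in[0,L]$ spaced $Ch\ell^{1/5}$ apart, with $n\ge c(1+L/h)\ell^{-1/5}$. Let $b_i$ be the bandwidth $a_\nu$ of (S.5) for $f^\circ$ at $t_i$, and put
$$\Delta_i(x)=Mb_i^2\,\bar u((x-t_i)/b_i).$$
For $C$ large these functions have disjoint supports.

For $\omega\in\{-1,1\}^n$, let $f_\omega$ have amplitude $A$ and phase $\xi x+\sum_i\omega_i\Delta_i(x)$. Since $\Delta_i'=o(1)$, the corresponding signal lies in $\mathcal N$ for small $\epsilon$. The dependence on $\omega$ is exactly linear:
$$f_\omega=A\cos(2\pi\xi x)\cos\Big(2\pi\sum_i\Delta_i\Big)+\sum_i\omega_ie_i,\qquad e_i=-A\sin(2\pi\Delta_i)\sin(2\pi\xi x).$$

We have $\Delta_i=o(1)$. Lemma S.2 with $R=1/S$ gives, uniformly in real $y_1,\dots,y_n$,
$$\Big\|\sum_iy_ie_i\Big\|_{\rm CM}^2=(1+o(1))\sum_iy_i^2\,\frac{2\pi^2A^2M^2b_i^5\|\bar u\|^2}{\sigma(t_i)^2S(\xi)}\le z^2\sum_iy_i^2,\tag{S.13}$$
where $z^2=2(1-\delta/3)\ell$. Thus the Gram matrix $\Gamma$ of the $e_i$ satisfies $\Gamma\le z^2\mathrm{Id}$.

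A sufficient statistic for $\omega$ is Gaussian with mean $\Gamma\omega$ and covariance $\Gamma$. It can be simulated from a Gaussian vector $Z$ with mean $\omega$ and covariance $z^{-2}\mathrm{Id}$. To do so, add to $\Gamma Z$ independent Gaussian noise of covariance $\Gamma-z^{-2}\Gamma^2\ge0$.

Under the uniform prior on $\omega$, no rule therefore recovers all the signs more often than the best rule based on $Z$. That rule makes independent errors, each with probability $p\ge cz^{-1}e^{-z^2/2}$. Hence
$$np/\alpha\ge c\,\ell^{-7/10}e^{\delta\ell/3}\to\infty .$$

The two possible values of the target at $t_i$ are at least $2(1-\delta/2)(1-o(1))$ radii apart. The radii under $f_\omega$ equal those under $f^\circ$ up to a factor $1+o(1)$. An estimator within $1-\delta$ radii at every $t_i$ thus determines every sign. This proves (i) for the first three pairs.

For the amplitude, keep the phase $\xi x$. Let $\bar u$ be a mollification of $(1-\delta/3)(1-|y|)_+$ with $\bar u(0)\ge1-\delta/2$. Use the amplitudes
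$$A+\sum_i\omega_iMb_i\,\bar u((x-t_i)/b_i),\qquad b_i^3=6\ell_A\sigma(t_i)^2S(\xi)/M^2 .$$
There is room for $n\ge c(1+L/H)\ell_A^{-1/3}$ disjoint bumps centred in $[0,L]$. The coefficient of $y_i^2$ in (S.13) becomes
$$\frac{M^2b_i^3\|\bar u\|^2}{2\sigma(t_i)^2S(\xi)}\le2(1-\delta/3)^2\ell_A.$$
The same argument, with $\ell_A$ in place of $\ell$, completes (i).

### Step 2: The second amplitude rate

If $\sigma_0\le1$, part (ii) follows from (i) and (2). So let $\sigma_0>1$.

The covariance of $\sigma\Phi$ dominates that of white noise on $L^2(\mu)$ with level $\sigma_1=c\sigma_0$. The data can therefore be simulated from data with this white noise, and it suffices to treat the white noise model.

Put $G=r_*/\epsilon$ and $a=(r_*/\epsilon^2)^{1/4}$. Then $r_*\to0$, $a\to\infty$ and $G/a\to\infty$. We raise the amplitude and add a random phase jitter that leaves the mean signal unchanged.

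Choose $\chi_0,\chi_1\in C_c^\infty(-1,1)$ with $0\le\chi_0\le\chi_0(0)=1$ and $\sum_j\chi_1(y-j)^2=1$. The odd function
$$\Theta(y)=\operatorname{sign}(y)\arccos(e^{-y^2/2})$$
is analytic near zero. For a small constant $c_*$ and independent uniform signs $\eta_j$, set
$$B(x)=c_*\sqrt{r_*}\,\chi_0(x/G),\qquad\theta_\eta(x)=\sum_j\eta_j\Theta\big(B(x)\chi_1(x/a-j)\big),$$
$$f_\eta(x)=Ae^{B(x)^2/2}\cos(2\pi\xi x+\theta_\eta(x)).$$

The amplitude has derivative $O(c_*^2r_*/G)=O(c_*^2\epsilon)$. Also $\theta_\eta'=o(1)$ and $\theta_\eta''=O(c_*\sqrt{r_*}/a^2)=O(c_*\epsilon)$. For small $c_*$, the signal thus lies in $\mathcal N$. Moreover,
$$\mathbb Ee^{i\theta_\eta(x)}=\prod_je^{-B(x)^2\chi_1(x/a-j)^2/2}=e^{-B(x)^2/2}.$$
Hence $e_\eta=f_\eta-A\cos(2\pi\xi x)$ has mean zero at every $x$. It also satisfies $|e_\eta|\le Cc_*\sqrt{r_*}$.

Let $P_0$ be the law of the data on $[-G,G]$ under the unperturbed signal, and let $P_1$ be the mixture over $\eta$. With $\eta'$ an independent copy of $\eta$,
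$$\int\Big(\frac{dP_1}{dP_0}\Big)^2dP_0=\mathbb E\exp\Big\{\sigma_1^{-2}\int e_\eta e_{\eta'}\,d\mu\Big\}.$$

Split the integral in the exponent over the $O(G/a)$ cells $[ja,(j+1)a)$. Each term is centred and bounded by $Cc_*^2r_*a/\sigma_0^2$. It depends only on the signs with indices $j$ and $j+1$. Apply the Cauchy–Schwarz inequality to separate the even and odd cells, and then Hoeffding's lemma. By (S.12), the expectation is at most
$$\exp(Cc_*^4r_*^2aG/\sigma_0^4)=\exp(Cc_*^4\ell_A)\le e^{\ell_A/2}$$
for small $c_*$.

Jensen's inequality now gives $\mathrm{KL}(P_1,P_0)\le\ell_A/2$. We also have $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}(P_1,P_0)}$ (Tsybakov, 2009, Lemma 2.6). So every test between $P_0$ and $P_1$ has average error at least $p=e^{-\ell_A/2}/4$.

Repeat the construction on $n\ge c(1+L/H)\ell_A^{-4/13}$ disjoint intervals centred in $[0,L]$. Perturb each one independently with probability $1/2$, using independent signs. The resulting testing problems are independent, and $np/\alpha\to\infty$.

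At each centre the amplitude is either $A$ or $Ae^{c_*^2r_*/2}$. An estimator with uniform error below $Ac_*^2r_*/4$ would decide all the tests correctly. This proves (ii).

### Step 3: The trend

Take $T=y\,\varphi(\cdot-t)$ with $y\in\mathbb R$, where $\widehat\varphi$ is real, even, smooth and compactly supported in $(-c_0,c_0)$. This is a one-dimensional Gaussian location model. Its minimax mean squared error for $T(t)=y\varphi(0)$ is
$$\frac{\varphi(0)^2}{\|\varphi(\cdot-t)\|_{\rm CM}^2}=(1+o(1))\,\sigma(t)^2\,\frac{(\int\widehat\varphi)^2}{\int\widehat\varphi^{\,2}/S},$$
where we used (A3). As $\widehat\varphi$ tends to $S\mathbf 1_{[-c_0,c_0]}$ in $L^2$, the last ratio tends to $\int_{-c_0}^{c_0}S$. Fixing a close enough $\varphi$ proves (iii). ∎

## S.4. The trend condition of CCW implies (A1)

CCW take a Schwartz wavelet $\psi$ with $\operatorname{supp}\widehat\psi\subset[1-\Delta,1+\Delta]$, and write $\psi_{a,b}=a^{-1/2}\psi((\cdot-b)/a)$. They assume that $T$ is real, $C^1$ and tempered. They also assume, among other things, that $|T'(\psi_{a,b})|\le C\epsilon$ for all $b$ and all $a\le\bar a:=(1+\Delta)/c_1$.

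Put $\varphi=\psi'$. Integration by parts gives $|T(\varphi_{a,b})|\le C\epsilon a$. Hence the function
$$\int_0^{\bar a}\!\!\int T(\overline{\varphi_{a,b}})\,\varphi_{a,b}(x)\,db\,\frac{da}{a^2}$$
is continuous and bounded by $C\epsilon\int_0^{\bar a}a^{-1/2}da$. It is the image of $T$ under the smooth Fourier multiplier
$$\mathfrak m(\xi)=\int_0^{\bar a}|\widehat\varphi(a\xi)|^2\,\frac{da}a .$$
This multiplier is constant for $\xi\ge c_1$. It is positive exactly when $\xi>\underline c$, where $\underline c=\min(\operatorname{supp}\widehat\psi)/\bar a<c_1$.

Fix $c_0\in(\underline c,c_1)$. Choose a smooth $\chi$ that vanishes near $(-\infty,\underline c]$ and equals one on $[c_0,\infty)$. Then $\chi=\mathfrak m\mathfrak n$, where $\mathfrak n$ is a constant plus a smooth compactly supported function. The multiplier $\mathfrak n$ is bounded on $L^\infty$, so the image of $T$ under $\chi$ is continuous and $O(\epsilon)$.

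Let $T_1$ be twice the real part of this image. Then $T_0=T-T_1$ has spectrum in $[-c_0,c_0]$, and it grows at most polynomially by the Paley–Wiener–Schwartz theorem. ∎
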